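# Optimal Powers of the Response for Subsampling in Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiplicative regression model still holds when the response $Y$ is replaced by $Y^\lambda$, but the least product relative error fit and its optimal subsampling probabilities change. We ask which power should be subsampled. We assume a fixed dimension, bounded covariates, and a symmetric log-error that is independent of the covariates. For log-concave log-errors, the L-optimal subsampling variance is nonincreasing in $\lambda$. If $\lambda\to\infty$ and the pilot is accurate to $o_P(1/\lambda)$, the estimator from $r$ draws attains a distribution-free normal limit at rate $\lambda\sqrt r$ exactly when a typical draw is not repeated. For lognormal errors and $n$ observations, this gives a sharp critical power with a phase transition at $r=\sqrt n$. We then combine several data-chosen powers. For every log-concave law, any fixed confidence level and $C\log^3 n\le r\le n$, the resulting error is of order $\{\sum_{l\le r}h(l/n)^2\}^{-1/2}$, where $h(u)$ is the hazard rate of the absolute log-error at its upper $u$-quantile. No procedure that sees the responses only through $r$ adaptively drawn records attains a smaller order, even if it knows the error law. The rate is $\{r\log(en/r)\}^{-1/2}$ for normal log-errors and $1/n$ for uniform ones.

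**Keywords:** Adaptive estimation; Log-concavity; Minimax rate; Multiplicative regression; Optimal subsampling.

## 1 Introduction

When a dataset of size $n$ is too large to fit, one can fit a subsample of size $r$ instead. Wang et al. (2018) chose the sampling probabilities to minimize an asymptotic variance in logistic regression, and Ai et al. (2021) treated generalized linear models. For positive responses, Wang and Zhang (2022) derived L-optimal probabilities for the least product relative error (LPRE) criterion of Chen et al. (2016). Yan and Li (2023) considered functional covariates, and Wang and Xi (2026) developed a general second-order theory. In this line of work the criterion is fixed in advance, and the error is of order $r^{-1/2}$ in the subsample size.

Other approaches improve on weighted sampling from a fixed criterion. Wang and Kim (2022) use the conditional likelihood of a specified parametric model. Wang et al. (2019) obtain faster rates for slopes from extreme covariates, and Kolossov et al. (2023) show that selection without reweighting can be much more accurate. The idea of keeping large residuals appears in Berberidis et al. (2016) and Zhu (2016).

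With the full data, it is known how to exploit an unknown light-tailed error law. Kao et al. (2024) choose the exponent of an $L_q$ loss from the data. For symmetric log-concave location families, Compton and Valiant (2025) attain the two-point testing rate up to logarithms. Wang and Gao (2026) attain it up to a constant by combining dyadic quantile scales, and Compton and Schramm (2026) study regression. Our benchmark at $r=n$ is in essence the quantile formula of Wang and Gao, and our use of several scales parallels theirs. What is new here is the dependence on the subsample size.

Multiplicative regression has a free parameter that subsampling theory seems to have left unused. If $Y$ follows the model with coefficient $\beta$, then $Y^\lambda$ follows it with coefficient $\lambda\beta$. The algorithm of Wang and Zhang (2022) can therefore be run on any power of the response. We determine what this choice can achieve when the log-error is symmetric and independent of bounded covariates.

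First, for log-concave log-errors, a larger power never increases the optimal subsampling variance. Second, repeated draws limit the useful power, and we give a necessary and sufficient condition for the normal limit at diverging powers. Third, for log-concave log-errors and $r\ge C\log^3n$, a combination of powers attains the best rate available to any procedure based on $r$ drawn records, without knowledge of the law. For uniform log-errors, $O(\log^3 n)$ drawn records give error $n^{-1}$, whereas the full-data LPRE estimator has error $n^{-1/2}$.

Section 2 sets up the model. Section 3 contains the algorithms and the main results, Section 4 gives examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Model and Notations

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from
$$Y_i=\exp(\beta_t^TX_i)\,\epsilon_i,\qquad Z_i=\log\epsilon_i, \tag{2.1}$$
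where $X_i\in\mathbb R^p$ has first component 1. The LPRE criterion for the response $Y^\lambda$ and the coefficient $\lambda\beta$ is
$$\ell_\lambda(\beta)=\frac2n\sum_{i=1}^n\big[\cosh\{\lambda(\log Y_i-\beta^TX_i)\}-1\big].$$
The usual criterion is $\ell_1$, and $\ell_\lambda/\lambda^2$ tends to least squares on the log scale as $\lambda\to0$. We use the following assumptions.

**(H.1)** $Z$ is independent of $X$ and has an even density $f$.

**(H.2)** $f$ is log-concave.

**(H.3)** $\|X\|\le B$ almost surely, and $M=E(XX^T)\succeq\kappa I$ for some $\kappa>0$.

Assumption (H.1) makes all powers estimate the same parameter. Both error laws simulated by Wang and Zhang (2022) satisfy (H.1) and (H.2).

Write $\bar F(t)=P(|Z|>t)$. Under (H.2), let $q(u)$ be the upper $u$-quantile of $|Z|$, with $q(1)=0$, and define
$$h(u)=\frac{2f\{q(u)\}}{u}\quad(0<u\le1),\qquad \mathcal I_{n,r}=\sum_{l=1}^r h(l/n)^2. \tag{2.2}$$
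We also put
$$M_1=E(XX^T/\|X\|),\qquad \Gamma=E\|X\|\;M^{-1}M_1M^{-1}.$$
The positive constants $c,C,C_0$ depend only on $B$ and $\kappa$. The first two may change from line to line.

## 3 Subsample-Based Estimation Method

### 3.1 Subsampling with a Fixed Power

For a pilot value $b$, define
$$w_{\lambda,b}(x,y)=\max\big\{|y^\lambda e^{-\lambda b^Tx}-y^{-\lambda}e^{\lambda b^Tx}|\,\|x\|,\ 1\big\}. \tag{3.1}$$
These are the weights of Wang and Zhang (2022) for the response $Y^\lambda$, with truncation level 1.

> **Algorithm 1 (one power).**
>
> *Step 1.* Compute a pilot $b$ from records that are independent of the $n$ observations.
>
> *Step 2.* Draw $r$ records $(X_l^*,Y_l^*)$ with replacement, with probabilities $\pi_i\propto w_{\lambda,b}(X_i,Y_i)$. Let $\breve\beta$ minimize
> $$\sum_{l=1}^r\frac{\cosh\{\lambda(\log Y_l^*-\beta^TX_l^*)\}}{w_{\lambda,b}(X_l^*,Y_l^*)}. \tag{3.2}$$

The L-optimal covariance of Wang and Zhang (2022, Theorems 1 and 2) uses the true parameter and no truncation. Its population form is $r^{-1}H^{-1}E\|\psi\|\,E(\psi\psi^T/\|\psi\|)H^{-1}$, where here $\psi=\lambda\sinh(\lambda Z)X$ and $H=\lambda^2E\cosh(\lambda Z)\,M$. Under (H.1) and (H.3) it equals
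$$\frac{\nu(\lambda)^2}{r}\,\Gamma,\qquad \nu(\lambda)=\frac{E|\sinh(\lambda Z)|}{\lambda\,E\cosh(\lambda Z)},\qquad \nu(0)=E|Z|. \tag{3.3}$$

**Theorem 1** *Assume (H.1) and (H.2). On the interval $\{\lambda\ge0:Ee^{\lambda|Z|}<\infty\}$, the function $\nu$ is strictly decreasing unless $f$ is a Laplace density, in which case it is constant. Moreover, $\nu(\lambda)<1/\lambda$ for $\lambda>0$.*

Thus LPRE, when its variance (3.3) is defined, is at least as efficient as least squares after L-optimal subsampling. This holds even for normal log-errors, where least squares is the maximum likelihood method.

### 3.2 The Largest Usable Power

Theorem 1 ignores the randomness of the full data, which eventually dominates as the power grows. Put
$$\rho_i=\frac{\cosh(\lambda Z_i)}{\sum_{j=1}^n\cosh(\lambda Z_j)},\qquad Q_n=\sum_{i=1}^n\rho_i^2 .$$
The number $1/Q_n$ is an effective sample size in the sense of Kish (1965). The next result needs neither log-concavity nor a moment condition on the error.

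**Theorem 2** *Assume (H.1) and (H.3). In Algorithm 1, let $r\to\infty$ and $\lambda=\lambda_n\to\infty$ be deterministic sequences, and suppose that $\lambda\|b-\beta_t\|\to0$ in probability.*

*(a) We have*
$$\lambda\sqrt r\,(\breve\beta-\beta_t)\xrightarrow{d}N(0,\Gamma)$$
*if and only if $rQ_n\to0$ in probability.*

*(b) Whether or not this condition holds, $\liminf_n P(\|\breve\beta-\beta_t\|\ge cQ_n^{1/2}/\lambda)\ge c$.*

The limit involves only the covariates, so confidence intervals need no estimate of the error scale. The condition is observable, since replacing $Z_i$ by the pilot residual changes $Q_n$ by a factor $1+o_P(1)$. Also, $\sum_i\pi_i^2$ is within constant factors of $Q_n$ with probability tending to one. So $rQ_n\to0$ says that a given draw is unlikely to be repeated.

**Corollary 1** *Assume (H.1) and (H.3) with $Z\sim N(0,\sigma^2)$. Let $r=n^{a+o(1)}$ with $0<a<1$, and let $b$ be the least squares fit of $\log Y$ on $r_0$ separate records, where $r_0/\log n\to\infty$. Take $\lambda=\theta\sqrt{2\log n}/\sigma$ with $\theta>0$ fixed, and define*
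$$\theta_a=\begin{cases}1-\sqrt{a/2},&a\le1/2,\\ \sqrt{(1-a)/2},&a\ge1/2.\end{cases}$$
*If $\theta<\theta_a$, then*
$$\sqrt{r\log n}\,(\breve\beta-\beta_t)\xrightarrow{d}N\big(0,\sigma^2\Gamma/(2\theta^2)\big).$$
*If $\theta>\theta_a$, then $\liminf_nP(\|\breve\beta-\beta_t\|\ge n^{\delta}r^{-1/2})>0$ for some $\delta>0$.*

### 3.3 Combining Several Powers

The right power depends on the unknown error law, and a large power needs an accurate pilot. We meet both needs with stages on disjoint blocks of increasing size. The last stage uses one power for each dyadic part of the budget.

Fix an integer $k$, and put
$$k_s=k(s+1)^2,\qquad m_s=\lfloor n/2^{s+3}\rfloor .$$
Let $S$ be the largest $s$ with $5k_s\le m_s$. Set aside an initial block of $k_S$ records and, for each $s=0,\dots,S$, two blocks $\mathcal T_s$ and $\mathcal D_s$ of $m_s$ records. All blocks are disjoint. Let $J_s=0$ for $s\ge1$, and let $J_0$ be the largest $J$ with $2^Jk\le\min(r/12,m_0/5)$.

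> **Algorithm 2 (several powers).** Let $b$ be the least squares fit of $\log Y$ on the initial block. For $s=S,S-1,\dots,0$, put $l_j=2^jk_s$ for $0\le j\le J_s$, and do the following.
>
> *Tuning.* Retrieve from $\mathcal T_s$ the $4l_{J_s}$ records with the largest values of $|\log Y-b^TX|$. Denote these values by $R_1\ge R_2\ge\cdots$, and set $\lambda_j=1/\{16(R_{l_j}-R_{4l_j})\}$.
>
> *Sampling.* For each $j$, draw $l_j$ records from $\mathcal D_s$ with replacement, with probabilities proportional to $w_{\lambda_j,b}$.
>
> *Estimation.* Replace $b$ by a minimizer of the sum over $j$ of the corresponding criteria (3.2).
>
> Return the final value of $b$ as $\hat\beta$.

Each residual is computed once, and all the weights together cost $O(np+n\log r)$ operations.

**Theorem 3** *Assume (H.1)–(H.3). Let $0<\eta<1$, $k\ge C_0/\eta$, $n\ge2$ and $12k(\log_2n)^3\le r\le n$. Then Algorithm 2 retrieves at most $r$ records, and with probability at least $1-\eta$,*
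$$\|\hat\beta-\beta_t\|\le C\,(k/\eta)^{1/2}\,\mathcal I_{n,r}^{-1/2}.$$

The constants do not depend on $f$. The law may therefore vary with $n$, and its Fisher information may be infinite.

### 3.4 A Lower Bound for Adaptive Subsampling

We now specify the competing procedures. Attach to each record an independent randomizer $\xi_i$. A *draw* gives each record a key and reveals $(i,Y_i,\xi_i)$ for the record with the largest key, with ties going to the smallest index. The key of record $i$ may be any measurable function of $(i,Y_i,\xi_i)$, all $n$ covariate vectors, the earlier draws and auxiliary randomness.

A *draw procedure* makes a fixed finite number of draws, and may idle by redrawing an old record. Its output is a function of the covariates, the auxiliary randomness and the draws. It has *budget* $r$ if the expected number of distinct records drawn is at most $r$ for every parameter value.

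A draw with probabilities proportional to $w_i$ is obtained from the keys $w_i/E_i$, where the $E_i$ are independent standard exponential variables. The minimizer of (3.2) does not depend on the normalizing constant of the weights. Hence the class contains the two-step estimator of Wang and Zhang (2022), its iterations on the same data, all covariate-based designs, and Algorithm 2. It excludes estimators that also use a sum over all responses, such as a one-step correction by the full-data gradient.

**Theorem 4** *Assume (H.1) and (H.2), and let $1\le r\le n$. Suppose that the $j$th component of $X$ is bounded in absolute value by $B_j>0$, which holds for the intercept with $B_1=1$. Let $\delta=\mathcal I_{n,r}^{-1/2}/2000$, and let $\beta,\beta'$ differ only in coordinate $j$, by $\delta/B_j$. Every draw procedure $\bar\beta$ with budget $r$, even one that knows $f$, satisfies*
$$\max_{\beta_t\in\{\beta,\beta'\}}P\big\{|\bar\beta_j-\beta_{t,j}|\ge\delta/(2B_j)\big\}\ge\frac14 .$$

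Under the conditions of Theorem 3, the optimal rate is thus $\mathcal I_{n,r}^{-1/2}$ for each individual error law, and one algorithm attains it for all of them.

## 4 Examples

The results in this section are calculations, and we report no simulations.

For the two laws simulated by Wang and Zhang (2022), the factor in (3.3) is explicit. If $Z\sim N(0,1)$, then $\nu(\lambda)=\{2\Phi(\lambda)-1\}/\lambda$, and $\nu^2$ equals $0.637$, $0.466$ and $0.228$ at $\lambda=0,1,2$. If $Z$ is uniform on $(-2,2)$, then $\nu(\lambda)=\tanh(\lambda)/\lambda$, and the values are $1$, $0.580$ and $0.232$. In both cases, squaring the response more than halves the variance (3.3).

Table 1 evaluates (2.2). The third law is the one for which ordinary LPRE is the maximum likelihood method (Chen et al., 2016). Even for that law, the rate $r^{-1/2}$ is not optimal when $r=o(n)$.

**Table 1.** Orders of magnitude for fixed laws and $2\le r\le n$.

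| Law of $Z$ | $h(u)$ | $\mathcal I_{n,r}^{-1/2}$ |
|---|---|---|
| Laplace | $1$ | $r^{-1/2}$ |
| Normal | $\{\log(e/u)\}^{1/2}$ | $\{r\log(en/r)\}^{-1/2}$ |
| $f(t)\propto e^{-2\cosh t}$ | $\log(e/u)$ | $r^{-1/2}/\log(en/r)$ |
| Triangular | $u^{-1/2}$ | $(n\log r)^{-1/2}$ |
| Uniform | $u^{-1}$ | $n^{-1}$ |

The triangular law on $(-1,1)$ shows the benefit of combining powers. Suppose that $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. Then $E\cosh^j(\lambda Z)\asymp e^{j\lambda}/\lambda^2$ for $j=1,2,4$, so Chebyshev's inequality gives $Q_n\asymp\lambda^2/n$ in probability. By Theorem 2(b), the error of Algorithm 1 is at least of order $n^{-1/2}$. Algorithm 2 gains a further factor $(\log r)^{1/2}$.

## 5 Conclusion

Under symmetric log-concave log-errors, the power of the response affects the rate of convergence of an optimally subsampled LPRE estimator. Raising the power helps until draws begin to repeat. A combination of data-chosen powers is rate-optimal among draw procedures.

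Several limitations remain. The constants in Algorithm 2 were chosen for a short proof and are not practical recommendations. We do not determine the exact minimax constant, the dependence on a growing dimension, or whether the condition $r\gtrsim\log^3n$ can be removed. Without symmetry the intercept being estimated depends on $\lambda$, and the two tails would have to be treated separately.

## Appendix

**Proof of Theorem 1.** For $t\ge0$ with $\bar F(t)>0$, put
$$m(t)=\frac{\bar F(t)}{2f(t)}=\int_0^\infty\frac{f(t+s)}{f(t)}\,ds. \tag{A.1}$$
By log-concavity, $m$ is nonincreasing. Fubini's theorem gives $E|\sinh(\lambda Z)|/\lambda=\int_0^\infty\cosh(\lambda t)\bar F(t)\,dt$. Hence $\nu(\lambda)=E_\lambda m$, where $E_\lambda$ refers to the density proportional to $\cosh(\lambda t)f(t)$ on $t\ge0$.

For $\mu>\lambda$, the ratio $R(t)=\cosh(\mu t)/\cosh(\lambda t)$ is strictly increasing, so
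$$\nu(\mu)-\nu(\lambda)=\operatorname{Cov}_\lambda(m,R)/E_\lambda R\le0 .$$
Equality holds exactly when $m$ is constant, that is, when $|Z|$ is exponential. The last claim follows from $|\sinh|<\cosh$. □

We repeatedly use two elementary bounds. The first is $e^{-|d|}\le\cosh(x+d)/\cosh x\le e^{|d|}$. The second is $(2/\sqrt5)\cosh x\le\max(2|\sinh x|,1)\le2\cosh x$. Since $1\le\|X_i\|\le B$, they show that if $\lambda B\|b-\beta_t\|\le1$, then
$$\tfrac14\cosh(\lambda Z_i)\le w_{\lambda,b}(X_i,Y_i)\le6B\cosh(\lambda Z_i). \tag{A.2}$$

**Proof of Theorem 2.** Let $\mathcal G$ be generated by $b,|Z_1|,\dots,|Z_n|$, and let $\mathcal F$ be generated by $b$ and all the data. Given $\mathcal G$, the covariates and the signs of the $Z_i$ are independent, and the signs are uniform. We work on the event $\lambda B\|b-\beta_t\|\le1$, whose probability tends to one.

Write $w_i=w_{\lambda,b}(X_i,Y_i)$ and
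$$t_i=\tanh(\lambda Z_i),\qquad \gamma_i=\frac{w_i}{2\cosh(\lambda Z_i)\|X_i\|},\qquad D=\sum_i\rho_i\gamma_i\|X_i\| .$$
By (A.2), $\gamma_i$ and $D$ lie in $[c,C]$. Also $\pi_i=\rho_i\gamma_i\|X_i\|/D$. We first show that, in probability,
$$\sum_i\rho_i\big(|\gamma_i-1|+1-t_i^2\big)\to0,\qquad Q_n^{-1}\sum_i\rho_i^2t_i^2\to1. \tag{A.3}$$
Fix $T>0$. The indices with $\lambda|Z_i|\le T$ have total $\rho$-weight at most $n^{-1}\cosh(T)\,\#\{i:|Z_i|\le T/\lambda\}$, which tends to zero in probability. For the other indices, the addition formula for $\sinh$ gives
$$|\gamma_i-1|+1-t_i^2\le C\big(e^{-T}+\lambda\|b-\beta_t\|\big).$$
Letting $T\to\infty$ proves the first limit. The second expression in (A.3) equals $1-n/\sum_i\cosh^2(\lambda Z_i)$, which tends to one because $\lambda\to\infty$.

The vector $\hat z=\lambda(\breve\beta-\beta_t)$ minimizes
$$F(z)=\frac2r\sum_{l=1}^r\frac{\cosh(\lambda Z_l^*-z^TX_l^*)}{w_l^*}.$$
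Its negative gradient at zero is $W=r^{-1}\sum_lg_l^*$, where the vectors $g_i=t_iX_i/(\gamma_i\|X_i\|)$ are bounded. Moreover,
$$E(W\mid\mathcal F)=G/D,\qquad G=\sum_i\rho_it_iX_i,\qquad E(\|G\|^2\mid\mathcal G)\le B^2Q_n, \tag{A.4}$$
and
$$e^{-B\|z\|}\nabla^2F(0)\preceq\nabla^2F(z)\preceq e^{B\|z\|}\nabla^2F(0),\qquad\nabla^2F(0)\preceq CI. \tag{A.5}$$

*Part (b).* Let $\mathcal A_n\in\mathcal G$ be the part of our event on which $\sum_i\rho_it_i^2\ge1/2$ and $\sum_i\rho_i^2t_i^2\ge Q_n/2$. By (A.3), $P(\mathcal A_n)\to1$. Given $\mathcal G$, the first coordinate $G_1=\sum_i\rho_it_i$ is a Rademacher sum. The Paley–Zygmund inequality gives
$$P\big(|G_1|\ge Q_n^{1/2}/2\mid\mathcal G\big)\ge1/12\quad\text{on }\mathcal A_n. \tag{A.6}$$

Given $\mathcal F$, the coordinate $W_1$ is an average of $r$ independent bounded variables with mean $\mu=G_1/D$. On $\mathcal A_n$ their common second moment is at least $c$. Thus $E(W_1^2\mid\mathcal F)\ge\max(\mu^2,c/r)$, while $E(W_1^4\mid\mathcal F)\le C(\mu^4+r^{-2})$. A second use of the Paley–Zygmund inequality gives $P(|W_1|\ge|\mu|/2\mid\mathcal F)\ge c$.

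Since $\nabla F(\hat z)=0$, (A.5) implies $\|\hat z\|\ge\min(1,\|W\|/C)$. As $Q_n\le1$, we obtain
$$P\big(\|\hat z\|\ge cQ_n^{1/2}\mid\mathcal G\big)\ge c\quad\text{on }\mathcal A_n, \tag{A.7}$$
which proves (b).

*Part (a).* By (A.7), either of the two statements implies $rQ_n=O_P(1)$, so we assume this. For bounded $\phi$, the sum $\sum_i\rho_i\phi(X_i)$ has conditional variance $O(Q_n)$ given $\mathcal G$, and so it converges to $E\phi(X)$. Put $\bar x=E\|X\|$. Together with (A.3) and (A.4), this gives $D\to\bar x$ and
$$E\{\nabla^2F(0)\mid\mathcal F\}=D^{-1}\sum_i\rho_iX_iX_i^T\to M/\bar x,\qquad \operatorname{Var}(g_1^*\mid\mathcal F)\to M_1/\bar x$$
in probability. The summands are bounded, so $\nabla^2F(0)\to M/\bar x$ in probability. For the same reason, $\zeta_n=\sqrt r\,(W-G/D)$ converges in distribution to $N(0,M_1/\bar x)$ given $\mathcal F$, in probability.

In particular $W=O_P(r^{-1/2})$. Convexity and (A.5) now give $\hat z=O_P(r^{-1/2})$ and
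$$\sqrt r\,\hat z=\bar xM^{-1}\zeta_n+\sqrt r\,M^{-1}G+o_P(1).$$
Because $G$ is $\mathcal F$-measurable, for each $u\in\mathbb R^p$,
$$E\exp(\mathrm i\sqrt r\,u^T\hat z)=e^{-u^T\Gamma u/2}\,E\exp(\mathrm i\sqrt r\,u^TM^{-1}G)+o(1).$$
The limit is therefore $N(0,\Gamma)$ if and only if $\sqrt r\,G\to0$ in probability. By (A.4) and (A.6), this holds if and only if $rQ_n\to0$ in probability. □

**Proof of Corollary 1.** The pilot error is $O_P(r_0^{-1/2})=o_P(1/\lambda)$. We use the free energy of the random energy model (Derrida, 1981; Bovier, 2006, Chapter 9). For independent standard normal variables $N_i$ and fixed $\theta>0$,
$$\frac{\log\sum_{i\le n}\exp(\theta\sqrt{2\log n}\,N_i)}{\log n}\to\phi(\theta)=\begin{cases}1+\theta^2,&\theta\le1,\\2\theta,&\theta\ge1,\end{cases}$$
in probability. Applying this to $\pm Z_i/\sigma$ gives $Q_n=n^{\phi(2\theta)-2\phi(\theta)+o_P(1)}$.

The exponent $\phi(2\theta)-2\phi(\theta)$ equals $2\theta^2-1$ for $\theta\le1/2$, equals $-2(1-\theta)^2$ for $1/2\le\theta\le1$, and vanishes for $\theta\ge1$. It is smaller than $-a$ for $\theta<\theta_a$ and larger than $-a$ for $\theta>\theta_a$. The two claims follow from the two parts of Theorem 2. □

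Three lemmas are needed for Theorem 3. Under (H.2), the variable $U=\bar F(|Z|)$ is uniform on $(0,1)$, and $|Z|=q(U)$.

**Lemma 1** *Under (H.1) and (H.2), $h(u)$ is nonincreasing and $uh(u)$ is nondecreasing. The function $\log f$ is $h(u)$-Lipschitz on $[-q(u),q(u)]$. For $0<u\le v\le1$,*
$$\frac{v-u}{v\,h(v)}\le q(u)-q(v)\le\frac{\log(v/u)}{h(v)}. \tag{A.8}$$

**Proof.** We have $h(u)=1/m\{q(u)\}$ and $uh(u)=2f\{q(u)\}$. Both $m$ and $f$ are nonincreasing on the positive part of the support, which proves the first two claims. Let $\varphi=-\log f$. The integrand in (A.1) is at most $\exp\{-\varphi'_+(t)s\}$, so $\varphi'_+\{q(u)\}\le h(u)$. The Lipschitz bound follows because $\varphi$ is even and convex. Finally, $q(u)-q(v)=\int_u^v\{sh(s)\}^{-1}ds$, and the two monotonicity properties give (A.8). □

**Lemma 2** *Assume (H.1) and (H.2), and put $V_\lambda=\cosh(\lambda Z)/E\cosh(\lambda Z)$. If $0<u\le v\le1$, $0\le\lambda\le h(u)/4$ and $0\le\mu\le h(v)/4$, then*
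$$E(V_\lambda V_\mu)\le3u^{-1/4}v^{-3/4}.$$

**Proof.** By (A.8), $\cosh(\mu Z)\le\cosh\{\mu q(v)\}\max\{1,(v/U)^{1/4}\}$, so its mean is finite. Also $E\cosh(\mu Z)\ge v\cosh\{\mu q(v)\}$. Hence
$$V_\mu\le v^{-1}\max\{1,(v/U)^{1/4}\},$$
and the same bound holds for $V_\lambda$ with $u$ in place of $v$. Since $EV_\lambda=1$, the event $U\ge u$ contributes at most $v^{-1}(v/u)^{1/4}$. Its complement contributes at most $(uv)^{-3/4}\int_0^us^{-1/2}ds=2u^{-1/4}v^{-3/4}$. □

**Lemma 3** *Assume (H.1)–(H.3), and consider a block of $m$ records. Let $l_j=2^jl_0\le m$ for $0\le j\le J$. Let $b$ and $\lambda_0,\dots,\lambda_J$ be fixed, with*
$$0<\lambda_j\le h(l_j/m)/4,\qquad\lambda_jB\|b-\beta_t\|\le1 .$$
*For each $j$, make $l_j$ draws with weights $w_{\lambda_j,b}$, and let $L$ be the sum of the criteria (3.2). Put $A=\sum_jl_j\lambda_j^2$. If $0<\eta<1$ and $l_0\ge C/\eta$, then with probability at least $1-\eta$ the minimizer of $L$ is unique and lies within $C(\eta A)^{-1/2}$ of $\beta_t$.*

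**Proof.** Write $w_{ji}=w_{\lambda_j,b}(X_i,Y_i)$ and $\bar w_j=Ew_{ji}$. Let $V_{ji}$ be the variable $V_{\lambda_j}$ for record $i$. By (A.2),
$$cV_{ji}\le w_{ji}/\bar w_j\le CV_{ji},\qquad|\sinh(\lambda_jZ_i)|/\bar w_j\le4V_{ji}.$$
Define
$$\omega_j=\frac1m\sum_i\frac{w_{ji}}{\bar w_j},\qquad G_j=\frac1m\sum_i\frac{\sinh(\lambda_jZ_i)X_i}{\bar w_j},\qquad H_j=\frac1m\sum_iV_{ji}X_iX_i^T .$$
By (H.1), their means are $1$, $0$ and $M$. Lemma 2 gives $EV_{ji}^2\le3m/l_j$, so each has mean squared deviation at most $C/l_j$. Let $\mathcal E$ be the event that $|\omega_j-1|\le1/2$ and $H_j\succeq\kappa I/2$ for all $j$. Then $P(\mathcal E^c)\le C\sum_jl_j^{-1}\le C/l_0$.

*Gradient.* The vectors $g_{ji}=\sinh(\lambda_jZ_i)X_i/w_{ji}$ have norm at most $4B$. Given the block, the value $g^*_{jl}$ at a draw from group $j$ has mean $G_j/\omega_j$. Thus $-\nabla L(\beta_t)=T_1+T_2+T_3$, where
$$T_1=\sum_j\lambda_j\sum_{l\le l_j}\Big(g^*_{jl}-\frac{G_j}{\omega_j}\Big),\qquad T_2=\sum_jl_j\lambda_jG_j,\qquad T_3=\sum_jl_j\lambda_jG_j(\omega_j^{-1}-1).$$
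Conditional independence of the draws gives $E\|T_1\|^2\le16B^2A$. The term $T_2$ is an average of $m$ independent centered vectors, so Lemma 2 gives
$$E\|T_2\|^2\le\frac{16B^2}mE\Big(\sum_jl_j\lambda_jV_{j1}\Big)^2\le48B^2\sum_{j,j'}2^{-|j-j'|/4}(l_j^{1/2}\lambda_j)(l_{j'}^{1/2}\lambda_{j'})\le CA .$$
Two applications of the Cauchy–Schwarz inequality give
$$E(\|T_3\|1_{\mathcal E})\le C\sum_j\lambda_j\le C(A/l_0)^{1/2}\le C(\eta A)^{1/2}.$$
By Markov's inequality, $\|\nabla L(\beta_t)\|\le C(A/\eta)^{1/2}$ on $\mathcal E$, apart from an event of probability at most $\eta/2$.

*Hessian.* On $\mathcal E$, the conditional mean of $X^*X^{*T}$ for a draw from group $j$ is
$$\frac1{m\omega_j}\sum_i\frac{w_{ji}}{\bar w_j}X_iX_i^T\succeq cH_j\succeq cI .$$
By Chebyshev's inequality, $\sum_{l\le l_j}X^*_{jl}X^{*T}_{jl}\succeq cl_jI$ for all $j$, apart from a further event of probability at most $C/l_0$. With (A.2), this gives $\nabla^2L\succeq cAI$ throughout the ball of radius $R=1/(B\max_j\lambda_j)$ about $\beta_t$.

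Since $A\ge l_0\max_j\lambda_j^2$, we have
$$\frac{2\|\nabla L(\beta_t)\|}{cA}\le C(\eta A)^{-1/2}\le C(\eta l_0)^{-1/2}R .$$
If $\eta l_0$ exceeds a large enough constant, the right side is less than $R$, and the failure probabilities sum to at most $\eta$. Then $L>L(\beta_t)$ on the boundary of the ball. By convexity the minimizer lies inside it, is unique, and is within $2\|\nabla L(\beta_t)\|/(cA)$ of $\beta_t$. □

**Proof of Theorem 3.** The bounds on $r$ ensure that $S$ and $J_0$ exist and are nonnegative. The blocks contain at most $n/2+k_S\le n$ records. Stage 0 retrieves at most $6\cdot2^{J_0}k\le r/2$ records. The initial block and the other stages use at most $6k(S+1)^3\le6k(\log_2n)^3\le r/2$.

Put $u_s=k_s/m_s$. We prove by downward induction that, outside failure events of total probability at most $\eta$, the pilot entering stage $s$ satisfies
$$B\|b-\beta_t\|\le\frac1{8h(u_s)}. \tag{A.9}$$

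*Initialization.* By maximality of $S$, we have $m_S\le2m_{S+1}+1\le10k_{S+1}\le40k_S$. Lemma 1 then gives $h(u_S)\le40h(1)$. By (A.8), $|Z|\le\log(1/U)/h(1)$, so $EZ^2\le2/h(1)^2$.

Apply Chebyshev's inequality to the averages of $X_iX_i^T$ and $X_iZ_i$ over the initial block. With probability at least $1-\eta/4$, the least squares error is at most $C(\eta k)^{-1/2}/h(1)$. For large $C_0$, this implies (A.9) for $s=S$.

*Tuning.* Suppose that (A.9) holds at stage $s$. Fix $j$, and put $l=l_j$ and $u=l/m_s$, so that $u_s\le u\le1/5$. Let $U_{(1)}\le U_{(2)}\le\cdots$ be the ordered values of $\bar F(|Z_i|)$ in $\mathcal T_s$. By Chebyshev's inequality for binomial counts, with probability at least $1-C/l$,
$$u/2\le U_{(l)}\le3u/2,\qquad3u\le U_{(4l)}\le5u .$$
On this event Lemma 1 gives
$$\frac1{2h(u)}\le q(U_{(l)})-q(U_{(4l)})\le\frac{5\log10}{h(u)}.$$
By (A.9), each absolute residual differs from the corresponding $|Z_i|$ by at most $1/\{8h(u)\}$. The same is then true of their order statistics. Thus $1/\{4h(u)\}\le R_l-R_{4l}\le12/h(u)$, that is,
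$$h(l_j/m_s)/192\le\lambda_j\le h(l_j/m_s)/4. \tag{A.10}$$
Summed over all $j$ and $s$, the failure probabilities are at most $C\sum_sk_s^{-1}\le\eta/4$.

*Estimation.* The pilot and the powers are independent of $\mathcal D_s$. By (A.9) and (A.10), Lemma 3 applies conditionally on them, with $\eta_s=\eta/\{4(s+1)^2\}$ in place of $\eta$. Here $\eta_sk_s=\eta k/4$ and $\sum_s\eta_s<\eta/2$.

For $s\ge1$, the new error is at most $C(\eta k)^{-1/2}/h(u_s)$. Since $u_{s-1}\le u_s\le12u_{s-1}$, Lemma 1 gives $h(u_{s-1})\le12h(u_s)$. For large $C_0$, (A.9) therefore holds at stage $s-1$.

*The last stage.* Since $m_0\ge n/16$, (A.10) and Lemma 1 give $A\ge cA'$, where $A'=\sum_{j\le J_0}l_jh(l_j/n)^2$. The definition of $J_0$ gives $l_{J_0}\ge r/160$. Split the sum (2.2) at $l_0=k,l_1,\dots,l_{J_0}$, and use $h(l/n)\le(k/l)h(k/n)$ for $l<k$. This yields
$$\mathcal I_{n,r}\le2k^2h(k/n)^2+160A'\le(2k+160)A'.$$
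Lemma 3 now gives $\|\hat\beta-\beta_t\|\le C(\eta A)^{-1/2}\le C(k/\eta)^{1/2}\mathcal I_{n,r}^{-1/2}$. □

**Proof of Theorem 4.** Let $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Condition on the covariates and the auxiliary randomness, whose law does not depend on the parameter. We average over them at the end.

Let $P_i$ and $P_i'$ be the laws of $(\log Y_i,\xi_i)$ under $\beta$ and $\beta'$, with densities $p_i$ and $p_i'$. They differ by a shift of size at most $\delta$ in the first argument. Write $\mathcal I=\mathcal I_{n,r}$ and $\alpha=10^{-3}$, so that $\delta=\alpha\mathcal I^{-1/2}/2$.

*Step 1: the distance carried by a set of values.* Put $u_0=\alpha/n$. By Lemma 1, $\delta h(u_0)\le\delta h(1/n)/\alpha\le1/2$.

Consider a residual $t$, computed under $\beta$, with $u=\bar F(|t|)\ge u_0$. By (A.8), $|t|+\delta\le q(u/2)$. Lemma 1 then gives $|\log(p_i'/p_i)|\le\delta h(u/2)\le2\delta h(u)\le1$. Hence
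$$\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2\le4\delta^2h(u)^2p_i .$$
The remaining region $|t|>q(u_0)$ has $P_i$-probability $u_0$. Its $P_i'$-probability is at most $2u_0$, because $q(u_0)-\delta\ge q(2u_0)$.

Consequently, every measurable set $\mathcal R$ satisfies
$$\int_{\mathcal R}\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2\le\tau+\chi P_i(\mathcal R), \tag{A.11}$$
where
$$\tau=3u_0+4\delta^2\int_{u_0}^{r/n}h(u)^2du,\qquad\chi=4\delta^2h(r/n)^2 .$$
By Lemma 1,
$$n\int_{u_0}^{1/n}h^2\le h(1/n)^2/\alpha\le\mathcal I/\alpha,\qquad n\int_{1/n}^{r/n}h^2\le\mathcal I,\qquad rh(r/n)^2\le\mathcal I .$$
It follows that
$$n\tau+r\chi\le4\alpha+2\alpha^2. \tag{A.12}$$

*Step 2: changing one record.* For $K\subseteq\{1,\dots,n\}$, let $\Pi_K$ be the law of the sequence of draws when the records in $K$ follow $P_i'$ and the others follow $P_i$.

Fix all records except the $i$th. Let $\mathcal R_i$ be the set of values of record $i$ for which it is drawn at some time. By induction over the draws, all values outside $\mathcal R_i$ produce the same sequence. So the sequence is a function of the other records and of record $i$ censored outside $\mathcal R_i$. With $a=P_i(\mathcal R_i)$ and $a'=P_i'(\mathcal R_i)$, the data processing inequality gives
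$$d^2(\Pi_{\{i\}},\Pi_\emptyset)\le E\Big[\int_{\mathcal R_i}\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2+\big(\sqrt{1-a}-\sqrt{1-a'}\big)^2\Big],$$
where the expectation is over the other records.

If $a\le1/2$, the second term is at most $2(a-a')^2\le8(\sqrt a-\sqrt{a'})^2$, which is at most eight times the first term. If $a>1/2$, applying (A.11) to $\mathcal R_i^c$ bounds the second term by $\tau+\chi a$. In both cases,
$$d^2(\Pi_{\{i\}},\Pi_\emptyset)\le9\big\{\tau+\chi\,\Pi_\emptyset(i\text{ is drawn})\big\}. \tag{A.13}$$

*Step 3: changing all records.* This step is the cut-and-paste argument of Jayram (2009), which Braverman et al. (2016) applied to distributed estimation. We include its proof.

A self-consistent sequence of draws occurs exactly when two conditions hold. The drawn records must take their recorded values, and every other record must lose each comparison with the recorded winner. The second condition restricts each undrawn record separately. Hence the density $\varpi_K$ of $\Pi_K$, with respect to a common measure, is a product with one factor for each record. The $i$th factor depends on $K$ only through whether $i\in K$.

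For disjoint $K$ and $K'$, it follows that $\varpi_K\varpi_{K'}=\varpi_{K\cup K'}\varpi_\emptyset$, and so
$$d(\Pi_{K\cup K'},\Pi_\emptyset)=d(\Pi_K,\Pi_{K'}).$$
For an even number $N$ of disjoint sets $K_1,\dots,K_N$, the variance identity in $L^2$ gives
$$\sum_{i<i'}d^2(\Pi_{K_i},\Pi_{K_{i'}})\le N\sum_id^2(\Pi_{K_i},\Pi_\emptyset).$$
A uniformly random perfect matching contains each pair with probability $1/(N-1)$. So there is a matching for which merging the matched sets multiplies $\sum_id^2(\Pi_{K_i},\Pi_\emptyset)$ by at most $N/(N-1)$.

Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain
$$d^2(\Pi_{\{1,\dots,n\}},\Pi_\emptyset)\le4\sum_{i=1}^nd^2(\Pi_{\{i\}},\Pi_\emptyset).$$

Now average over the covariates and the auxiliary randomness, and use (A.12), (A.13) and the budget. The squared distance between the laws of everything the procedure sees under $\beta$ and under $\beta'$ is at most $36(4\alpha+2\alpha^2)<1/4$. Their total variation distance is therefore at most $1/2$. The two events $|\bar\beta_j-\beta_j|<\delta/(2B_j)$ and $|\bar\beta_j-\beta_j'|<\delta/(2B_j)$ are disjoint, so one of the two error probabilities is at least $1/4$. □
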